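\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Proba}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bc}{\bm{c}}
\newcommand{\ones}{\bm{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
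\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{Scale-free L-ensembles:\\ a Cheeger-type inequality for $k$-median clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended L-ensembles turn the matrix of pairwise distances of a point cloud into a
determinantal point process (DPP) that has no length scale to tune. This process
has been proposed as a default method for subsampling data. Its behaviour is
governed by the spectrum of the distance matrix, and we ask what this spectrum
knows about the data.

It knows the optimal $k$-median cost, for every $k$. We prove that on any finite
subset of a Euclidean space, this cost lies between $T_k$ and
$C\sqrt{\min(D,1+\log k)}\,T_k$, where $T_k$ is the sum of all but the $k-1$ largest
eigenvalues of the centred distance kernel and $D$ is the doubling dimension of the
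set. The index $k$ is the same on both sides, the ambient dimension plays no role,
and the factor is optimal. The proof rests on a multiscale lower bound for distance
matrices, which extends Ball's eigenvalue bound and Pitt's local nondeterminism
theorem.

We then determine, up to a constant, the worst-case approximation ratio of the
scale-free DPP for $k$-median, for all sample sizes and all dimensions. No Gaussian
DPP has a comparable guarantee, however it is tuned. Finally, we show that every
Laplace kernel matrix has $k$ columns whose Nystr\"om error is within
$O(\sqrt{\log k})$ of the best rank-$k$ error. For general matrices the best factor
is $k+1$.
\end{abstract}

\tableofcontents

\section*{Introduction}

A determinantal point process (DPP) draws a random subset of a ground set in a way
that penalises redundancy, which has made DPPs a standard tool for summarising data
\cite{KT}. The quality of the summary depends on the kernel. The usual Gaussian
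kernel works well when its length scale suits the data \cite{TBA}, but a data set
may have structure at many scales at once.

Our running example is the $k$-median problem. Given $n$ points
$\Omega\subset\R^d$, a summary $\cC$ is good if most points are close to it. We write
\[
\cost(\cC)=\sum_{x\in\Omega}\dist(x,\cC),\qquad \OPT_k=\min_{|\cC|\le k}\cost(\cC).
\]

Tremblay, Barthelm\'e, Usevich and Amblard \cite{TBUA} observed that the length
scale can be dispensed with. The matrix $\bL=[-\frac12\norm{x-y}]_{x,y\in\Omega}$
is only conditionally positive definite, but that is enough for
\[
\Proba(\X=X)\propto-\det\begin{pmatrix}\bL_X&\ones\\ \ones^\top&0\end{pmatrix}
\]
to define a DPP, an \emph{extended L-ensemble}. They proposed it as a default, on the
strength of numerical experiments. A default ought to work on every data set, and it
is natural to ask whether this one does.

The closed formulas available for this process involve the eigenvalues
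$\lambda_1\ge\lambda_2\ge\cdots$ of $\bL$ compressed to $\ones^\perp$. The question
therefore leads to a more basic one: what is the geometric meaning of the spectrum
of a distance matrix? Our main result (Theorem~\ref{thm:main}) is that, for every
$\Omega$ and every $k$,
\begin{equation}\label{eq:intro-main}
\sum_{j\ge k}\lambda_j\ \le\ \OPT_k\ \le\
C\sqrt{\min\{\dim(\Omega),\,1+\log k\}}\ \sum_{j\ge k}\lambda_j .
\end{equation}
Here $C$ is an absolute constant and $\dim(\Omega)\le d$ is the doubling dimension.
The factor cannot be improved. On data of bounded intrinsic dimension, a single
eigendecomposition thus gives all the optimal $k$-median costs up to a constant.

The left inequality is the familiar spectral relaxation of clustering \cite{Zha}.
The new part is the right one, and it is specific to rough kernels. For points on a
segment, the eigenvalues of the Gaussian kernel decay faster than exponentially and
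those of the squared distance vanish, while clustering costs decay polynomially. In
form, \eqref{eq:intro-main} resembles the higher-order Cheeger inequalities for
graphs \cite{LOT,LRTV}, where a factor $\sqrt{\log k}$ is obtained after multiplying
the index by a constant. Here the index does not move. For measures in a fixed
dimension, spectral and quantisation asymptotics have been related at the level of
decay exponents \cite{KN,KNZ}. We know of no earlier comparison that holds for each
$k$ and each configuration.

For the DPP itself, we prove (Theorem~\ref{thm:dpp}) that a sample $\X_m$ of size
$m\ge k$ satisfies
\begin{equation}\label{eq:intro-dpp}
\E\cost(\X_m)\le\Big(2+C\sqrt{\min\{\dim(\Omega),\,1+\log m\}}\ \frac{k}{m-k+1}\Big)\OPT_k ,
\end{equation}
and that this is the true order of the worst case. Earlier guarantees for DPPs in
clustering concern coresets, and rely on suitable inclusion probabilities or on
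kernels built for the purpose \cite{TBA,BGST,CMRT}. Earlier guarantees for a given
kernel bound interpolation errors by eigenvalues \cite{DRVW,GS,BBC,FSS}, and leave
open how those eigenvalues relate to the data.

\subsection*{Structure of the paper}
Section~\ref{sec:background} collects definitions and classical facts.
Section~\ref{sec:multiscale} proves the lower bounds on distance kernels on which
everything else depends, and section~\ref{sec:main} deduces \eqref{eq:intro-main}.
Two applications follow: to the scale-free DPP in section~\ref{sec:dpp}, and to
Nystr\"om approximation in section~\ref{sec:nystrom}. The examples showing that our
bounds are optimal are built in the appendices.

\section{Definitions and background}\label{sec:background}

We treat all powers $\norm{x-y}^\beta$ with $0<\beta<2$, and write $a=\beta/2$. The
introduction corresponds to $\beta=1$. The symbol $C$ denotes absolute constants and
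$C_\beta$ denotes constants depending only on $\beta$. Both may change from line to
line. Nothing in this section is new.

\subsection{Costs and dimension}

The ground set $\Omega\subset\R^d$ consists of $n$ distinct points with weights
$w_x>0$. Integer weights represent repeated points. We put
\[
\cost(\cC)=\sum_{x\in\Omega}w_x\dist(x,\cC)^\beta,\qquad
\OPT_k=\inf\{\cost(\cC):\cC\subset\R^d,\ 1\le|\cC|\le k\}.
\]
For a finite set $S$ with at least two points, $\delta_S(x)=\dist(x,S\setminus\{x\})$
is the distance from $x\in S$ to its nearest neighbour, and
$\sep S=\min_x\delta_S(x)$.

\begin{definition}
The dimension $\dim(Y)$ of a set $Y$ is the least $D\ge1$ such that
$|S|\le(3\diam S/\sep S)^D$ for all finite $S\subseteq Y$ with $|S|\ge2$. For
$t\ge1$ we write
\[
D_t=\min\{\dim(\Omega),\ 1+\log t\}.
\]
\end{definition}

Up to absolute constants this is the usual doubling dimension. It is monotone under
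inclusion, and $\dim(Y)\le d$ in $\R^d$ by a volume comparison. Also
$\dim(Y)\le\max(1,\log_3|Y|)$, so that
\begin{equation}\label{eq:dimsub}
Y\subseteq\Omega,\quad |Y|\le 2k\qquad\Longrightarrow\qquad \dim(Y)\le D_k .
\end{equation}

\subsection{Distance kernels and their spectrum}

Let $\bL=[-\frac12\norm{x-y}^\beta]_{x,y\in\Omega}$. For a real vector $\bc$ indexed
by finitely many points, let
\[
Q_t(\bc)=\sum_{x,y}c_xc_y\,e^{-t\norm{x-y}^2}\ \ge 0 .
\]
From the formula
\begin{equation}\label{eq:bernstein}
u^a=\frac{a}{\Gamma(1-a)}\int_0^\infty(1-e^{-tu})\,\frac{dt}{t^{1+a}}
\qquad(u\ge0,\ 0<a<1)
\end{equation}
one gets
\begin{equation}\label{eq:mixture}
\bc^\top\bL\bc=\frac{a}{2\Gamma(1-a)}\int_0^\infty Q_t(\bc)\,\frac{dt}{t^{1+a}}
\qquad\text{whenever }\sum_xc_x=0 .
\end{equation}
By Schoenberg's theorem \cite{Sch37} there is a map $\phi$ from $\R^d$ to a Hilbert
space, the \emph{feature map}, such that
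\[
\norm{\phi(x)-\phi(y)}^2=\norm{x-y}^\beta,
\]
and the images of distinct points are affinely independent. The quantity
\eqref{eq:mixture} equals $\norm{\sum c_x\phi(x)}^2$. One may take $\phi$ to be
L\'evy's fractional Brownian field. Its covariance is
\[
G_\beta(y,y')=\langle\phi(y)-\phi(0),\phi(y')-\phi(0)\rangle
=\tfrac12\big(\norm{y}^\beta+\norm{y'}^\beta-\norm{y-y'}^\beta\big).
\]
For a finite non-empty set $Y$, we denote by $v(x\mid Y)$ the squared distance from
$\phi(x)$ to the affine hull of $\phi(Y)$. This is the kriging variance at $x$. It
decreases as $Y$ grows, and $v(x\mid Y)\le\dist(x,Y)^\beta$.

\begin{definition}
Let $\bW=\diag(w_x)$ and let $\bm\Pi$ be the orthogonal projector onto
$(\bW^{1/2}\ones)^\perp$. We denote by $\lambda_1\ge\dots\ge\lambda_{n-1}>0$ the
non-zero eigenvalues of $\widetilde\bL=\bm\Pi\bW^{1/2}\bL\bW^{1/2}\bm\Pi$. The
\emph{spectral tail} is $T_k=\sum_{j\ge k}\lambda_j$.
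\end{definition}

The matrix $\widetilde\bL$ is the Gram matrix of the vectors
$\sqrt{w_x}(\phi(x)-\bar\phi)$, where $\bar\phi$ is the weighted mean. Principal
component analysis therefore gives
\begin{equation}\label{eq:pca}
T_k=\min_F\sum_{x\in\Omega}w_x\dist(\phi(x),F)^2,
\end{equation}
where $F$ ranges over affine subspaces of dimension at most $k-1$.

\subsection{Scale-free L-ensembles}

For non-empty $X\subseteq\Omega$ let
$\Delta(X)=-\det\big(\begin{smallmatrix}\bL_X&\ones\\ \ones^\top&0\end{smallmatrix}\big)$.
Subtracting the row and column of some $x_0\in X$ from those of the other points
shows that $\Delta(X)$ is the Gram determinant of the vectors $\phi(x)-\phi(x_0)$,
$x\in X\setminus\{x_0\}$. Hence
\begin{equation}\label{eq:baseheight}
\Delta(\{x\})=1,\qquad \Delta(X\cup\{y\})=\Delta(X)\,v(y\mid X)\quad(y\notin X).
\end{equation}

\begin{definition}[{\cite[Section 5]{TBUA}}]
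The \emph{scale-free L-ensemble} of size $m$ is the random $m$-subset $\X_m$ of
$\Omega$ with $\Proba(\X_m=X)\propto\Delta(X)\prod_{x\in X}w_x$. The varying-size
version with parameter $\gamma>0$ gives each non-empty $X$ a probability
proportional to $\gamma^{|X|-1}\Delta(X)\prod_{x\in X}w_x$.
\end{definition}

These are the extended L-ensembles of the pair
$(\gamma\bW^{1/2}\bL\bW^{1/2};\bW^{1/2}\ones)$. By \cite[Section 3.3.1]{TBUA}, the
normalising constant of $\X_m$ is $Z_m=(\sum_xw_x)\,e_{m-1}$, where $e_j$ is the
$j$-th elementary symmetric polynomial of $\lambda_1,\dots,\lambda_{n-1}$. We write
$\theta_m=e_m/e_{m-1}$, so that $\theta_m=Z_{m+1}/Z_m$ for $m<n$, and $\theta_n=0$.

\begin{lemma}\label{lem:exchange}
For $1\le m<n$ and any function $f$,
\[
\E\sum_{y\notin\X_m}w_y\,v(y\mid\X_m)\,f(y,\X_m)
=\theta_m\,\E\sum_{y\in\X_{m+1}}f(y,\X_{m+1}\setminus\{y\}).
\]
\end{lemma}
\begin{proof}
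By \eqref{eq:baseheight},
$\Proba(\X_m=X)\,w_y\,v(y\mid X)=\theta_m\Proba(\X_{m+1}=X\cup\{y\})$. Multiply by
$f(y,X)$ and sum.
\end{proof}

\begin{lemma}[\cite{GS}]\label{lem:ratio}
For $k\le m\le n$, one has $\theta_m\le T_k/(m-k+1)$.
\end{lemma}
\begin{proof}
A set of $m$ indices contains at least $m-k+1$ indices $j\ge k$. Each monomial of
$e_m$ thus appears at least $m-k+1$ times in the expansion of $e_{m-1}T_k$.
\end{proof}

\section{Distance kernels: a multiscale lower bound}\label{sec:multiscale}

Schoenberg's theorem says that the features of distinct points are affinely
independent. We need two quantitative forms of this fact. The first separates one
feature from all the others (Theorem~\ref{thm:one}). The second separates all the
features simultaneously, each at its own scale (Theorem~\ref{thm:all}).

\subsection{One point against the others}

We begin on the real line.

\begin{lemma}\label{lem:line}
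Let $t_i\in[-R,R]$ and $b_i\in\R$, and put $q=\sum_{i,j}b_ib_jG_\beta(t_i,t_j)$.
Then
\[
\Big(\sum_ib_i|t_i|^\beta\Big)^2\le C_\beta R^\beta q .
\]
For $\beta=1$, the factor $C_\beta R^\beta$ may be replaced by the length of the
smallest interval containing $0$ and all the $t_i$.
\end{lemma}
\begin{proof}
By homogeneity take $R=1$. Since $|t|^\beta$ is a constant multiple of
$\int(1-\cos\xi t)|\xi|^{-1-\beta}d\xi$, the number $q$ is a constant multiple of
$\int|\sum_ib_i(e^{\mathrm{i}\xi t_i}-1)|^2|\xi|^{-1-\beta}d\xi$. Fix a smooth,
compactly supported $\chi$ equal to $1$ on $[-1,1]$, and let
$f(t)=|t|^\beta(\chi(t)-\chi(2t))$. This function is smooth, compactly supported and
zero at $0$. Thus $f(t)=\int\hat f(\xi)(e^{\mathrm{i}\xi t}-1)\,d\xi$ with $\hat f$
rapidly decreasing, and Cauchy--Schwarz gives $|\sum_ib_if(t_i)|\le C_\beta\sqrt q$.
This holds for arbitrary real points. Applied to the points $2^jt_i$, it gives
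$|\sum_ib_if(2^jt_i)|\le C_\beta2^{j\beta/2}\sqrt q$. The first claim follows,
because $|t|^\beta=\sum_{j\ge0}2^{-j\beta}f(2^jt)$ on $[-1,1]$.

For $\beta=1$, let $h=\sum_ib_i1_{I_i}$, where $I_i$ is the interval between $0$ and
$t_i$. Then $\sum_ib_i|t_i|=\int h$ and $q=\int h^2$, and Cauchy--Schwarz applies
again.
\end{proof}

\begin{theorem}\label{thm:one}
For every finite non-empty $Y\subset\R^d$ and every $x\in\R^d$,
\[
\dist(x,Y)^\beta\le C_\beta\dim(Y)^{a}\ v(x\mid Y).
\]
For $\beta=1$, the factor $C_\beta\dim(Y)^a$ may be replaced by
$\sqrt{2\pi\min\{d,\,2\log(|Y|+1)\}}$.
\end{theorem}
\begin{proof}
We may assume $x=0\notin Y$. Then $v(0\mid Y)$ is the minimum of
$\sum\alpha_y\alpha_{y'}G_\beta(y,y')$ subject to $\sum\alpha_y=1$. Writing
$D=\dim(Y)$ and $\delta=\dist(0,Y)$, we must show that
\begin{equation}\label{eq:one}
\Big(\sum_{y\in Y}\alpha_y\Big)^2\le C_\beta\Big(\frac{D}{\delta^2}\Big)^{a}
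\sum_{y,y'\in Y}\alpha_y\alpha_{y'}G_\beta(y,y')\qquad\text{for all }\alpha\in\R^Y .
\end{equation}
By scaling, take $\delta=1$. Call $q$ the double sum on the right.

\emph{Inversion.} Let $y^*=y/\norm{y}^2$. Then
$\norm{y^*-y'^*}=\norm{y-y'}/(\norm{y}\norm{y'})$, and consequently
\[
G_\beta(y,y')=\norm{y}^\beta\norm{y'}^\beta\,G_\beta(y^*,y'^*).
\]
With $b_y=\alpha_y\norm{y}^\beta$ we obtain
\[
q=\sum_{y,y'}b_yb_{y'}G_\beta(y^*,y'^*),\qquad
\sum_y\alpha_y=\sum_yb_y\norm{y^*}^\beta .
\]

\emph{Projection.} Let $g$ be a standard Gaussian vector in $\R^d$, and put
$t_y=\langle g,y^*\rangle$, $R=\max_y|t_y|$ and
$q_g=\sum b_yb_{y'}G_\beta(t_y,t_{y'})$. For any vector $u$ we have
$\E|\langle g,u\rangle|^\beta=\mu_\beta\norm{u}^\beta$, where
$\mu_\beta=\E|g_1|^\beta$. In particular $\E q_g=\mu_\beta q$. By
Lemma~\ref{lem:line} and Cauchy--Schwarz,
\begin{equation}\label{eq:slice}
\mu_\beta^2\Big(\sum_y\alpha_y\Big)^2=\Big(\E\sum_yb_y|t_y|^\beta\Big)^2
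\le\Big(\E\sqrt{C_\beta R^\beta q_g}\Big)^2\le C_\beta\,\E R^\beta\cdot\mu_\beta q .
\end{equation}

\emph{Gaussian width.} The set $U=\{0\}\cup\{y^*:y\in Y\}$ lies in the unit ball.
Let $0<\varepsilon\le1$. If $\norm{y}>1/\varepsilon$, then $y^*$ is within
$\varepsilon$ of $0$. A maximal $\varepsilon$-separated subset of the remaining
points of $Y$ has at most $(6/\varepsilon^2)^D$ elements, and $y\mapsto y^*$ is
$1$-Lipschitz on $Y$. So $U$ is covered by $1+(6/\varepsilon^2)^D$ balls of radius
$\varepsilon$. Dudley's entropy bound \cite{Dudley} gives
\[
\E R\le C\int_0^1\sqrt{\log\big(1+(6/\varepsilon^2)^D\big)}\,d\varepsilon\le C\sqrt D .
\]
As $R$ is a $1$-Lipschitz function of $g$, its variance is at most $1$. Hence
$\E R^\beta\le(\E R^2)^a\le CD^a$, and \eqref{eq:one} follows from \eqref{eq:slice}.

For $\beta=1$ we have $\mu_1=\sqrt{2/\pi}$, and the second part of
Lemma~\ref{lem:line} replaces $C_\beta\E R^\beta$ in \eqref{eq:slice} by
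$2\,\E\max_{u\in U}\langle g,u\rangle$. This expected maximum is at most $\sqrt d$,
and at most $\sqrt{2\log|U|}$.
\end{proof}

\begin{remark}
With an unspecified constant depending on the ambient dimension,
Theorem~\ref{thm:one} is Pitt's strong local nondeterminism \cite{Pitt}. Some
dependence on dimension is needed, since Brownian motion indexed by an
infinite-dimensional Hilbert space is determined by its values on any ball
\cite{Levy62}. The ingredients of the proof have been used separately before. The
inversion is L\'evy's projective invariance \cite{Levy65}. Projection onto lines is
a standard way of bounding energy integrals (see \cite{CGP} and its references), and
Gaussian widths of doubling sets are used in \cite{IN}.
\end{remark}

\subsection{All points at once}

Theorem~\ref{thm:one} controls the diagonal of the inverse of a distance matrix. We
now turn it into an inequality between quadratic forms. The idea is to apply it, with
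a larger exponent, after multiplying $\bc$ by a Gaussian window around each point.
Windows of equal width are almost orthogonal, and the larger exponent makes the sum
over widths converge.

\begin{proposition}\label{prop:scales}
Let $S\subset\R^d$ be finite, with $|S|\ge2$. Choose radii $0<r_x\le\delta_S(x)$,
and let $r_{\max}$ be the largest. For every $\bc\in\R^S$,
\[
\sum_{x\in S}c_x^2\,r_x^\beta\le C_\beta\dim(S)^a
\int_{r_{\max}^{-2}}^\infty Q_\tau(\bc)\,\frac{d\tau}{\tau^{1+a}} .
\]
\end{proposition}
\begin{proof}
Let $D=\dim(S)$ and $b=(1+a)/2$, so that $a<b<1$. Let $s_x$ be the integer power of
$2$ lying in $[8D/r_x^2,\,16D/r_x^2)$. For $\tau\ge s_x$ define the local energy
\begin{equation}\label{eq:local}
\cE_x(\tau)=\sum_{y,y'\in S}c_yc_{y'}\,e^{-\frac{s_x}{2}\norm{y-x}^2}\,
e^{-\frac{s_x}{2}\norm{y'-x}^2}\,e^{-(\tau-\frac{s_x}{2})\norm{y-y'}^2}.
\end{equation}

\emph{Step 1: a coefficient is controlled by its local energy.} We claim that
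\begin{equation}\label{eq:step1}
c_x^2\le C_\beta\int_{s_x}^\infty\Big(\frac{s_x}{\tau}\Big)^{b}\cE_x(\tau)\,\frac{d\tau}{\tau}.
\end{equation}
Translate so that $x=0$, and write $s=s_x$ and $\cE=\cE_x$. Introduce the tensors
\[
h_j(\tau)=\sqrt{2^j/j!}\ \sum_{y\in S}c_y\,e^{-\tau\norm{y}^2}y^{\otimes j},\qquad j\ge0 .
\]
Expanding $e^{(2\tau-s)\langle y,y'\rangle}$ in \eqref{eq:local} gives
\begin{equation}\label{eq:moments}
\cE(\tau)=\sum_{j\ge0}(\tau-s/2)^j\norm{h_j(\tau)}^2 .
\end{equation}
For a function $h$ of $\tau$, write $\bar h(t)=\frac1s\int_{s+t}^{2s+t}h(\tau)\,d\tau$.
Our window is
\[
\omega(y)=\frac1s\int_s^{2s}e^{-\tau\norm{y}^2}d\tau .
\]
Since $\omega(0)=1$, we have $c_x=\bar h_0(0)-\sum_{y\ne0}c_y\omega(y)$. Apply
\eqref{eq:one} with exponent $2b$ in place of $\beta$, with $Y=S\setminus\{0\}$, and
with $\alpha_y=c_y\omega(y)$. We have $D/\delta_S(x)^2\le s$ and $G_{2b}(0,\cdot)=0$,
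so
\[
c_x^2\le2\bar h_0(0)^2+C_\beta s^b\sum_{y,y'\in S}c_yc_{y'}\omega(y)\omega(y')G_{2b}(y,y').
\]
By \eqref{eq:bernstein}, $G_{2b}(y,y')$ is a constant multiple of
\[
\int_0^\infty\Big[(1-e^{-t\norm{y}^2})(1-e^{-t\norm{y'}^2})
+e^{-t\norm{y}^2-t\norm{y'}^2}\big(e^{2t\langle y,y'\rangle}-1\big)\Big]\frac{dt}{t^{1+b}} .
\]
Therefore
\begin{equation}\label{eq:J}
c_x^2\le2\bar h_0(0)^2+C_\beta s^b\int_0^\infty J(t)\frac{dt}{t^{1+b}},\qquad
J(t)=\big(\bar h_0(0)-\bar h_0(t)\big)^2+\sum_{j\ge1}t^j\norm{\bar h_j(t)}^2 .
\end{equation}

We bound each term by $\cE$. From \eqref{eq:moments}, $h_0^2\le\cE$, and so
$\bar h_0(0)^2\le\bar\cE(0)$. The symmetric difference of $[s,2s]$ and $[s+t,2s+t]$
has length $2\min(s,t)$, so Cauchy--Schwarz gives
\[
\big(\bar h_0(0)-\bar h_0(t)\big)^2\le2\min(1,t/s)\big(\bar\cE(0)+\bar\cE(t)\big).
\]
For $\tau\ge s+t$ and $j\ge1$ we have $t^j\le\frac{t}{t+s/2}(\tau-s/2)^j$. By
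Jensen's inequality and \eqref{eq:moments},
\[
\sum_{j\ge1}t^j\norm{\bar h_j(t)}^2\le2\min(1,t/s)\,\bar\cE(t).
\]
The measure $\nu(dt)=s^b\min(1,t/s)\,t^{-1-b}dt$ on $(0,\infty)$ has total mass
$1/(b(1-b))$. Thus \eqref{eq:J} and Fubini's theorem yield
\[
c_x^2\le C_\beta\Big(\bar\cE(0)+\int\bar\cE\,d\nu\Big)
=\frac{C_\beta}{s}\int_s^\infty\Big(1_{\{\tau\le2s\}}+\nu\big([\tau-2s,\tau-s]\big)\Big)\cE(\tau)\,d\tau .
\]
The last bracket is at most $C_\beta$ when $\tau\le4s$, and at most
$s^{1+b}(\tau/2)^{-1-b}$ when $\tau>4s$. In both cases it is at most
$C_\beta(s/\tau)^{1+b}$, which proves \eqref{eq:step1}.

\emph{Step 2: windows of equal width are almost orthogonal.} Fix a power of two $s$
and let $S_s=\{x\in S:s_x=s\}$. We claim that
\begin{equation}\label{eq:step2}
\sum_{x\in S_s}\cE_x(\tau)\le2\,Q_\tau(\bc)\qquad(\tau\ge s).
\end{equation}
Distinct points of $S_s$ are at distance at least $r=\sqrt{8D/s}$. At most
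$(6(i+1))^D$ of them lie within distance $(i+1)r$ of a given one. Each row sum of the
matrix $[e^{-\frac s2\norm{x-x'}^2}]_{x,x'\in S_s}$ is therefore at most
\[
1+\sum_{i\ge1}\big(6(i+1)e^{-4i^2}\big)^D\le2,
\]
and so is its operator norm. Choose vectors $\psi(y)$, $y\in S$, with
$\langle\psi(y),\psi(y')\rangle=e^{-\frac s2\norm{y-y'}^2}$. The norm bound says that
$\sum_{x\in S_s}\langle u,\psi(x)\rangle^2\le2\norm{u}^2$ for all $u$. Taking $u$ in
the span of the $\psi(y)$, we see that the matrix
\[
\Big[\,2e^{-\frac s2\norm{y-y'}^2}-\sum_{x\in S_s}e^{-\frac s2\norm{y-x}^2}e^{-\frac s2\norm{y'-x}^2}\Big]_{y,y'\in S}
\]
is positive semi-definite. By Schur's product theorem it remains so after entrywise
multiplication by $e^{-(\tau-s/2)\norm{y-y'}^2}$. Evaluating the resulting form at
$\bc$ gives \eqref{eq:step2}.

\emph{Step 3: summing over widths.} We have $r_x^\beta\le(16D)^as_x^{-a}$ and
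$s_x\ge r_{\max}^{-2}$. By \eqref{eq:step1} and \eqref{eq:step2},
\[
\sum_xc_x^2r_x^\beta\le C_\beta D^a\int_{r_{\max}^{-2}}^\infty\
\sum_{s\le\tau}\Big(\frac s\tau\Big)^{b-a}\,2Q_\tau(\bc)\,\frac{d\tau}{\tau^{1+a}},
\]
where $s$ runs over integer powers of $2$. The sum over $s$ is at most
$(1-2^{a-b})^{-1}$.
\end{proof}

Taking $r_x=\delta_S(x)$ and using \eqref{eq:mixture}, we obtain the following.

\begin{theorem}\label{thm:all}
Let $S\subset\R^d$ be finite, with $|S|\ge2$. If $\sum_{x\in S}c_x=0$, then
\[
\sum_{x\in S}c_x^2\,\delta_S(x)^\beta\le C_\beta\dim(S)^a\,
\Big(-\frac12\sum_{x,y\in S}c_xc_y\norm{x-y}^\beta\Big).
\]
\end{theorem}

\begin{remark}
For $\beta=1$, Ball \cite{Ball} proved this with each $\delta_S(x)$ replaced by the
global minimum $\sep S$, and with $\dim(S)$ replaced by $d$. See \cite{NW} for other
radial kernels. Passing from global to local separation is analogous to the weighted
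Hilbert inequality of Montgomery and Vaughan \cite{MV}. It is essential below, since
the clusters of a data set may have very different sizes.
\end{remark}

\section{The spectrum of a distance matrix: main inequality and consequences}\label{sec:main}

By \eqref{eq:pca}, a small spectral tail means that the features lie near an affine
subspace of dimension $k-1$. We show that they must then lie near $k$ points.

\subsection{From a subspace to a set of centres}

The next lemma adapts the rounding scheme that Charikar, Guha, Tardos and Shmoys
\cite{CGTS} devised for the linear programming relaxation of $k$-median. Distances to
the subspace take the place of fractional connection costs.

\begin{lemma}\label{lem:round}
Let $\psi$ be an injective map from $\Omega$ to a Hilbert space. For
$x\in S\subseteq\Omega$ put
$\eta_S(x)=\min_{y\in S\setminus\{x\}}\norm{\psi(x)-\psi(y)}^2$. Suppose that,
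whenever $2\le|S|\le2k$ and $\sum_{x\in S}c_x=0$,
\begin{equation}\label{eq:hyp}
\sum_{x\in S}c_x^2\,\eta_S(x)\le B\,\Big\lVert\sum_{x\in S}c_x\psi(x)\Big\rVert^2 .
\end{equation}
Then for every affine subspace $F$ of dimension at most $k-1$, there is
$\cC\subseteq\Omega$ with $|\cC|\le k$ and
\[
\sum_{x\in\Omega}w_x\min_{z\in\cC}\norm{\psi(x)-\psi(z)}^2
\le8B\sum_{x\in\Omega}w_x\dist(\psi(x),F)^2 .
\]
If \eqref{eq:hyp} holds without the condition $\sum c_x=0$, the same conclusion holds
for every linear subspace $F$ of dimension at most $k$.
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto $F$. Put
$\rho(x)=\norm{\psi(x)-P\psi(x)}^2$ and $T=\sum_xw_x\rho(x)$.

\emph{A dimension count.} We first show that
\begin{equation}\label{eq:count}
\sum_{x\in S}\frac{B\rho(x)}{\eta_S(x)}\ge|S|-k\qquad\text{whenever }2\le|S|\le2k .
\end{equation}
Equip $\R^S$ with the squared norm $\sum c_x^2\eta_S(x)$, and consider the linear map
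$\bc\mapsto\sum c_x(\psi(x)-P\psi(x))$. Its squared Hilbert--Schmidt norm is
$\sum\rho(x)/\eta_S(x)$. The conditions $\sum c_x=0$ and $\sum c_xP\psi(x)=0$ define a
subspace of dimension at least $|S|-k$. (In the linear case, use the second condition
alone.) By \eqref{eq:hyp}, each unit vector of this subspace has an image of squared
norm at least $1/B$. Summing over an orthonormal basis gives \eqref{eq:count}.

\emph{Filtering.} Scan $\Omega$ in order of increasing $\rho$. Keep $x$ if
$\norm{\psi(x)-\psi(y)}^2>2B\rho(x)$ for every $y$ kept so far, and call $S$ the set
of kept points. Every $y\in\Omega$ then has a representative $\pi(y)\in S$ with
\begin{equation}\label{eq:rep}
\norm{\psi(y)-\psi(\pi(y))}^2\le2B\rho(y),\qquad\rho(\pi(y))\le\rho(y).
\end{equation}
Distinct $x,y\in S$ satisfy $\norm{\psi(x)-\psi(y)}^2>2B\max(\rho(x),\rho(y))$. For any
subset of $S$, every term on the left of \eqref{eq:count} is thus less than $1/2$. A
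subset of size $2k$ would contradict \eqref{eq:count}, so $|S|<2k$. If $|S|\le k$, we
take $\cC=S$ and conclude by \eqref{eq:rep}.

\emph{Deleting the surplus.} Suppose that $r=|S|-k\ge1$. For $x\in S$ let
\[
u_x=\frac{2B\rho(x)}{\eta_S(x)},\qquad
p_x=\eta_S(x)\sum_{y:\,\pi(y)=x}w_y .
\]
We have $0\le u_x\le1$, and $\sum u_x\ge2r$ by \eqref{eq:count}, while
$\sum u_xp_x\le2BT$ by \eqref{eq:rep}. It follows that the $2r$ smallest of the $p_x$
add up to at most $2BT$. Let $S'$ be the corresponding set of $2r$ points.

Take a minimum spanning tree of $\psi(S)$ and colour its vertices properly with two
colours. Each vertex is adjacent in the tree to one of its nearest neighbours, which
has the other colour. Some colour contains $r$ points of $S'$. Delete these $r$
points from $S$, and let $\cC$ be the $k$ points that remain. Every deleted $x$ is at
squared distance $\eta_S(x)$ from $\psi(\cC)$. Going from $y$ to $\pi(y)$, and then to
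$\cC$ if $\pi(y)$ was deleted, we find that the total cost is at most
\[
2\sum_yw_y\,2B\rho(y)+2\sum_{x\in S'}p_x\le8BT.\qedhere
\]
\end{proof}

\subsection{The main inequality}

\begin{theorem}\label{thm:main}
Let $0<\beta<2$. For every weighted ground set $\Omega$, in any dimension, and every
$k\ge1$,
\[
T_k\ \le\ \OPT_k\ \le\ C_\beta\,\min\{\dim(\Omega),\,1+\log k\}^{\beta/2}\ T_k .
\]
The upper bound holds with centres chosen in $\Omega$. Conversely, for all $k$ and
$d$ there is a set $\Omega\subset\R^d$ with unit weights such that
$\OPT_k\ge C_\beta^{-1}\min\{d,1+\log k\}^{\beta/2}\,T_k>0$.
\end{theorem}
\begin{proof}
If $|\cC|\le k$, the affine hull of $\phi(\cC)$ is admissible in \eqref{eq:pca}, so
$T_k\le\cost(\cC)$. By Theorem~\ref{thm:all} and \eqref{eq:dimsub}, the map $\phi$
satisfies \eqref{eq:hyp} with $B=C_\beta D_k^a$. The upper bound follows from
Lemma~\ref{lem:round}, applied to the optimal subspace in \eqref{eq:pca}. The converse
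is proved in Appendix~\ref{app:hard}.
\end{proof}

The proof is constructive. Given the eigendecomposition of $\widetilde\bL$, the
centres are found by one greedy pass and one minimum spanning tree.

\subsection{Consequences}

Small eigenvalues of a matrix are usually destroyed when its entries are perturbed by
constant factors. Among distance matrices, the spectral tails survive, and they are
almost monotone in the distances.

\begin{corollary}
Let $\Omega'$ be the image of $\Omega$ under a $1$-Lipschitz map into a Euclidean
space, with the image weights. Then $T_k(\Omega')\le C_\beta D_k^a\,T_k(\Omega)$ for
all $k$.
\end{corollary}
\begin{proof}
The images of the centres given by Theorem~\ref{thm:main} have no larger cost in
$\Omega'$, and this cost is at least $T_k(\Omega')$.
\end{proof}

As the bounds involve neither $n$ nor $d$, they extend to the quantisation of
arbitrary measures. Recall that $\phi$ can be defined on any Hilbert space
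\cite{Sch38}.

\begin{corollary}
Let $\mu$ be a probability measure on a separable Hilbert space with
$\int\norm{x}^\beta d\mu<\infty$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the
eigenvalues of the covariance operator of $\phi(x)$, for $x\sim\mu$. Then
\[
\sum_{j\ge k}\lambda_j\le\inf_{|\cC|\le k}\int\dist(x,\cC)^\beta d\mu(x)
\le C_\beta\min\{\dim(\operatorname{supp}\mu),1+\log k\}^{\beta/2}\sum_{j\ge k}\lambda_j .
\]
\end{corollary}
\begin{proof}
The square roots of the tail and of the quantisation error both have the form
$\inf_F\norm{\dist(\phi(\cdot),F)}_{L^2(\mu)}$, for two families of sets $F$. Pushing
$\mu$ forward by a map $f$ changes each by at most
$(\int\norm{x-f(x)}^\beta d\mu)^{1/2}$. Let $f(x)$ be the nearest of the first $N$
terms of a dense sequence in $\operatorname{supp}\mu$. This integral tends to $0$ as
$N\to\infty$ by dominated convergence, and Theorem~\ref{thm:main} applies to each
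push-forward.
\end{proof}

\begin{example}
For $1\le p\le2$, the distance $\norm{x-y}_p^{p/2}$ is Euclidean on finite sets
\cite{Sch38}. For $p>1$ we may take $\beta=2/p$. The spectrum of an $\ell_p$ distance
matrix then gives the $\ell_p$ $k$-median cost within a factor $C_p(1+\log k)^{1/p}$.
Nothing of the kind holds for $p=1$, that is, for $\beta=2$. The features of the
$N\times N$ grid in $\ell_1$ span $2N-2$ dimensions, so $T_{2N}=0<\OPT_{2N}$ when
$N\ge3$.
\end{example}

\section{Application: clustering with scale-free L-ensembles}\label{sec:dpp}

We now return to the DPP. By Theorem~\ref{thm:one} and \eqref{eq:dimsub}, there is a
constant $A_m=C_\beta D_m^a$ such that $\dist(y,X)^\beta\le A_m\,v(y\mid X)$ for all
$m$-subsets $X$ of $\Omega$ and all $y$.

\subsection{A guarantee on every ground set}

We first show that the sample is unlikely to leave a large, well-populated ball empty,
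wherever that ball is centred. For $\beta=1$, the sum below is the value that Mettu
and Plaxton \cite{MP} assign to the ball.

\begin{proposition}\label{prop:holes}
For every $z\in\R^d$ and $1\le m\le n$,
\[
\E\sum_{y\in\Omega}w_y\big(\dist(z,\X_m)-\norm{y-z}\big)_+^\beta\le A_m\theta_m .
\]
\end{proposition}
\begin{proof}
Both sides vanish if $m=n$, so let $m<n$. Let $f(y,X)$ be the indicator of
$\norm{y-z}<\dist(z,X)$. It vanishes for $y\in X$. By the triangle inequality,
\[
\big(\dist(z,X)-\norm{y-z}\big)_+^\beta\le\dist(y,X)^\beta f(y,X)\le A_m\,v(y\mid X)f(y,X).
\]
Now apply Lemma~\ref{lem:exchange}. The sum on its right-hand side counts the points
of $\X_{m+1}$ that are strictly closer to $z$ than all the others. There is at most
one such point.
\end{proof}

\begin{theorem}\label{thm:dpp}
Let $\kappa_\beta=\max(2^\beta,2^{2\beta-1})$. For every weighted ground set and all
$k\le m\le n$,
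\[
\E\cost(\X_m)\le\kappa_\beta\OPT_k+C_\beta D_m^a\,\frac{k}{m-k+1}\,T_k
\le\Big(\kappa_\beta+C_\beta D_m^a\,\frac{k}{m-k+1}\Big)\OPT_k .
\]
For $\beta=1$, one may replace $C_\beta D_m^a$ by
$\sqrt{2\pi\min\{d,2\log(m+1)\}}$. The varying-size ensemble with expected size $m>k$
satisfies the displayed bounds with $m-k$ in place of $m-k+1$.
\end{theorem}
\begin{proof}
Fix $\cC$ with $|\cC|\le k$, and let $z\in\cC$ be a centre nearest to $y$. Then
\[
\dist(y,\X_m)\le\norm{y-z}+\dist(z,\X_m)\le2\norm{y-z}+\big(\dist(z,\X_m)-\norm{y-z}\big)_+ .
\]
Use $(s+t)^\beta\le\sigma(s^\beta+t^\beta)$ with $\sigma=\max(1,2^{\beta-1})$, sum
over $y$, and apply Proposition~\ref{prop:holes} to each centre. Optimising over
$\cC$, we get
\begin{equation}\label{eq:fixed}
\E\cost(\X_m)\le\kappa_\beta\OPT_k+\sigma kA_m\theta_m\qquad(1\le m\le n).
\end{equation}
The fixed-size bounds follow from Lemma~\ref{lem:ratio} and $T_k\le\OPT_k$. When
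$\beta=1$ we have $\sigma=1$, and Theorem~\ref{thm:one} supplies the explicit value
of $A_m$.

The varying-size ensemble is a mixture of the $\X_j$ with probabilities
$p_j\propto\gamma^{j-1}e_{j-1}$, so that $p_j\theta_j=p_{j+1}/\gamma$. The function
$t\mapsto A_t=C_\beta D_t^a$ is non-decreasing and concave. Hence
\[
\sum_jp_jA_j\theta_j\le\frac1\gamma\sum_jp_jA_j\le\frac{A_m}{\gamma}.
\]
Finally $m=1+\sum_j\frac{\gamma\lambda_j}{1+\gamma\lambda_j}\le k+\gamma T_k$, that
is, $1/\gamma\le T_k/(m-k)$. It remains to average \eqref{eq:fixed} over the size.
\end{proof}

Thus $2k$ points give a constant-factor approximation on data of bounded intrinsic
dimension, and $O(k\sqrt{1+\log k})$ points do so on all data.

\begin{remark}
Sequential seeding in the style of $k$-means++ reaches a constant factor with $O(k)$
centres \cite{ADK,Wei}, so we do not claim a better clustering algorithm. The interest
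of Theorem~\ref{thm:dpp} is that it holds for a DPP, whose likelihood and inclusion
probabilities are explicit.
\end{remark}

\subsection{The worst case}

Both terms in Theorem~\ref{thm:dpp} are needed.

\begin{theorem}\label{thm:worst}
Let $1\le k\le m$ and $d\ge1$. The supremum of $\E\cost(\X_m)/\OPT_k$ over weighted
ground sets in $\R^d$ with more than $m$ points is, up to factors depending only on
$\beta$,
\[
1+\min\{d,1+\log k\}^{\beta/2}\,\frac{k}{m-k+1}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:worst}.
\end{proof}

\subsection{Comparison with the Gaussian kernel}

One might regard the distance kernel as a convenience that saves the trouble of
choosing a length scale. The next result shows that there may be no good length scale
to choose.

\begin{proposition}
Let $\beta=1$, $m\ge3$ and $0<\varepsilon<1/16$. There is a weighted ground set with
$\OPT_3\le2m$ such that, for every $t>0$, the L-ensemble of size $m$ with matrix
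$[\sqrt{w_xw_y}\,e^{-t\norm{x-y}^2}]$ has cost at least $\frac12\varepsilon^{-1/2}$
with probability at least $1-4\sqrt\varepsilon$.
\end{proposition}
\begin{proof}
Let $u_0,\dots,u_{2m}$ be orthonormal. Give weight $1$ to each of $u_1,\dots,u_{2m}$,
weight $\varepsilon^{-3/2}$ to each of $0$ and $\varepsilon u_0$, and weight
$\varepsilon^{1/2}$ to $u_0/\varepsilon$. The last three points, used as centres, have
cost $2m$. A sample that misses any one of them has cost at least
$\frac12\varepsilon^{-1/2}$.

Let $e'_j$ be the elementary symmetric polynomials of the eigenvalues of the matrix.
Its principal submatrix on $u_1,\dots,u_{2m}$ dominates $(1-e^{-2t})\bm I$. By
interlacing, it has $2m$ eigenvalues that are at least $1-e^{-2t}$. Hence
$m\,e'_m\ge(m+1)(1-e^{-2t})\,e'_{m-1}$, and so $e'_{m-1}/e'_m\le2/\min(1,t)$.

Adding the point $u_0/\varepsilon$ to a set multiplies its principal minor by at most
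$\varepsilon^{1/2}$. For $t\ge1$, this point is therefore sampled with probability at
most $\varepsilon^{1/2}e'_{m-1}/e'_m\le2\sqrt\varepsilon$. Adding $\varepsilon u_0$ to
a set containing $0$ multiplies the minor by at most
$\varepsilon^{-3/2}(1-e^{-2t\varepsilon^2})\le2t\sqrt\varepsilon$. For $t\le1$, both
points are therefore sampled with probability at most $4\sqrt\varepsilon$.
\end{proof}

\section{Application: Nystr\"om approximation without oversampling}\label{sec:nystrom}

Every positive semi-definite matrix has $k$ columns whose Nystr\"om approximation has
trace error at most $k+1$ times the best rank-$k$ error, and this factor is optimal in
general \cite{DRVW}. Smaller factors are usually bought with extra columns \cite{GS}.
The Laplace kernel has the same behaviour at short range as the distance kernel, and
for it the situation is much better.

\begin{theorem}\label{thm:nystrom}
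Let $l>0$, and let $\bM=[e^{-\norm{x-y}/l}]_{x,y\in\Omega}$ have eigenvalues
$\zeta_1\ge\zeta_2\ge\cdots$. For every $k\ge1$ there is $\cC\subseteq\Omega$ with
$|\cC|\le k$ such that
\[
\Tr\big(\bM-\bM_{:,\cC}\bM_\cC^{-1}\bM_{\cC,:}\big)
\le2\sum_{x\in\Omega}\big(1-e^{-\dist(x,\cC)/l}\big)
\le C\sqrt{D_k}\sum_{j>k}\zeta_j .
\]
\end{theorem}
\begin{proof}
Rescale so that $l=1$, and write $\bM$ as the Gram matrix of vectors $\psi(x)$. Then
\[
\norm{\psi(x)-\psi(y)}^2=2(1-e^{-\norm{x-y}})\le2\min(\norm{x-y},1).
\]
The trace is the sum of the squared distances from the $\psi(x)$ to the span of
$\psi(\cC)$. This gives the first inequality, for any $\cC$. Next, the subordination
formula
\[
e^{-r}=\frac1{2\sqrt\pi}\int_0^\infty e^{-\tau r^2}e^{-1/(4\tau)}\,\tau^{-3/2}d\tau
\]
shows that $\int_1^\infty Q_\tau(\bc)\,\tau^{-3/2}d\tau\le C\norm{\sum c_x\psi(x)}^2$
for every $\bc$. Apply Proposition~\ref{prop:scales} with $\beta=1$ and
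$r_x=\min(\delta_S(x),1)$. It yields \eqref{eq:hyp} for all $\bc$, with
$B=C\sqrt{D_k}$. We conclude by the linear case of Lemma~\ref{lem:round}, with unit
weights and with $F$ the leading $k$-dimensional principal subspace.
\end{proof}

Choosing Nystr\"om landmarks by clustering is a well-known heuristic, motivated by
upper bounds in terms of the quantisation error \cite{ZTK}. For the Laplace kernel,
Theorem~\ref{thm:nystrom} gives it a relative-error guarantee. Any $\cC$ that
minimises the middle term up to a constant factor is within $O(\sqrt{D_k})$ of the
best approximation of rank $k$.

\section{To conclude}

The spectral tails of a Euclidean distance matrix are its optimal $k$-median costs, up
to a factor that we have determined. The DPP built on that matrix summarises every
data set well, which no Gaussian DPP does. For $0<\beta<2$, this justifies its use as
a default.

We have not treated the exponents $\beta>2$, which are also considered in \cite{TBUA}.
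The feature map is then differentiable, a tight cluster can carry several large
eigenvalues, and one should not expect an inequality with the same index on both
sides. The exponent $\beta=2$, which corresponds to $k$-means, is excluded for a
simpler reason: the centred matrix then has rank at most $d$. It would be interesting
to know whether some other untuned DPP has a guarantee like \eqref{eq:intro-dpp} for
$k$-means.

\appendix

\section{Separated sets with a small spectral tail}\label{app:hard}

\begin{lemma}\label{lem:hard}
Let $N\ge2$, $d\ge1$ and $\Lambda=\min\{d,1+\log N\}$. There is a set $Z\subset\R^d$
of $N$ points with $\sep Z\ge1$ such that, with unit weights,
\[
T_{\lfloor N/2\rfloor}\le CN\Lambda^{-a}\qquad\text{and}\qquad
\sum_{z\in Z}\frac1{v(z\mid Z\setminus\{z\})}\ge C^{-1}N\Lambda^{a}.
\]
\end{lemma}
\begin{proof}
We start with the first bound. If $\Lambda<23$, take $Z=\{1,\dots,N\}$ on a line. Using
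the even integers as centres shows that $T_{\lfloor N/2\rfloor}\le N$.

Otherwise let $D=\lfloor\Lambda\rfloor\ge23$. By Hoeffding's inequality, a Hamming ball
of radius $D/4$ occupies a fraction at most $e^{-D/8}$ of the cube
$\{\pm D^{-1/2}\}^D$. A greedy choice thus gives a set $Z_0$ of
$N_0=\lceil e^{D/8}\rceil\le N$ unit vectors with $\sep Z_0\ge1$.

Write $1-(1-u)^a=\sum_{j\ge1}q_ju^j$, where $q_j\ge0$ and $\sum q_j=1$. On unit vectors,
the map $\psi(x)=2^{(a-1)/2}(\sqrt{q_j}\,x^{\otimes j})_{j\ge1}$ satisfies
\[
\norm{\psi(x)-\psi(y)}^2=2^a(1-\langle x,y\rangle)^a=\norm{x-y}^\beta .
\]
So $\psi(Z_0)$ is congruent to $\phi(Z_0)$. Let $p=\lfloor D/100\rfloor$. The symmetric
tensors of orders $1,\dots,p$ form a space of dimension $\binom{D+p}{p}-1$, and
\[
\binom{D+p}{p}\le100^p\,(1.01)^{D+p}\le e^{D/16}.
\]
With $u=1-1/(p+1)$, the squared distance from $\psi(x)$ to that space is at most
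\[
\sum_{j>p}q_j\le\frac{\sum_jq_j(1-u^j)}{1-u^{p+1}}\le2(p+1)^{-a}\le C\Lambda^{-a}.
\]
Project this space onto the affine hull of $\psi(Z_0)$ and use the congruence. We obtain
an affine subspace, spanned by at most $e^{D/16}$ points, that is within squared
distance $C\Lambda^{-a}$ of every point of $\phi(Z_0)$. The same holds for any translate
of $Z_0$.

Let $Z$ consist of $N$ points taken from $\lceil N/N_0\rceil$ translates of $Z_0$ at
mutual distance at least $1$. The affine hull of the corresponding subspaces is spanned
by at most $2Ne^{-D/16}\le N/2$ points. The first bound follows from \eqref{eq:pca}.

For the second bound, let $\bm\Phi$ be the $N\times(N-1)$ matrix whose rows are the
centred features of $Z$, in an orthonormal basis of their span. Let $g_z$ be the columns
of its pseudo-inverse $\bm\Phi^\dagger$. Since $\bm\Phi\bm\Phi^\dagger$ is the projector
onto $\ones^\perp$, the form $\langle g_z,\cdot\rangle$ is constant on the features of
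$Z\setminus\{z\}$, and larger by $1$ at that of $z$. Hence
$\norm{g_z}^2=1/v(z\mid Z\setminus\{z\})$. By Cauchy--Schwarz on the last
$\lceil N/2\rceil$ eigenvalues,
\[
\sum_{z}\frac1{v(z\mid Z\setminus\{z\})}=\sum_{j=1}^{N-1}\frac1{\lambda_j}
\ge\frac{\lceil N/2\rceil^2}{T_{\lfloor N/2\rfloor}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:main}]
Take $\Omega=Z$ with $N=2k$. A centre is at distance less than $1/2$ from at most one
point of $Z$, so $\OPT_k\ge2^{-\beta}k$. On the other hand $0<T_k\le Ck\Lambda^{-a}$.
\end{proof}

\section{Worst-case behaviour of scale-free L-ensembles}\label{app:worst}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Let $\Lambda=\min\{d,1+\log k\}$.

\emph{Upper bound.} We have $D_m^a\le\Lambda^a+(\log(m/k))^a$. If $m\le ek$, the second
term is at most $1\le\Lambda^a$. If $m>ek$, its product with $k/(m-k+1)$ is at most
$\log(m/k)/(m/k-1)\le1$. The bound follows from Theorem~\ref{thm:dpp}.

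\emph{The ground set.} For $k\ge2$, let $Z$ be given by Lemma~\ref{lem:hard} with $N=k$,
and let $z_1\in Z$ maximise $v(z\mid Z\setminus\{z\})$. For $k=1$, let $Z=\{z_1\}$.
Translate so that $z_1=0$, and fix a unit vector $u$ and $0<\varepsilon<1/2$. The ground
set consists of the points of $Z$, each of weight $M$, and of the points
$y_i=\varepsilon^iu$, $1\le i\le2m$, of weights $\varepsilon^{-i\beta}$. Using $Z$ as
centres gives $\OPT_k\le2m$. We let $M\to\infty$, and then $\varepsilon\to0$.

Consider the unit vectors $\xi_i=\varepsilon^{-ia}(\phi(y_i)-\phi(0))$. Let $\bm S$ be
the Gram matrix of their components orthogonal to all the $\phi(z)-\phi(0)$, $z\in Z$.
As $M\to\infty$, the normalising constant of $\X_j$, for $j\in\{m,m+1\}$, is dominated
by the sets that contain $Z$. These contribute $M^k\Delta(Z)\,e_{j-k}(\bm S)$. Therefore
\[
\Proba(Z\subseteq\X_{m+1})\to1,\qquad\theta_m\to\frac{e_{m-k+1}(\bm S)}{e_{m-k}(\bm S)} .
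\]
If $\norm{y}=r\norm{y'}$ with $0<r\le1/2$, the definition of $G_\beta$ gives
\[
\frac{|G_\beta(y,y')|}{\norm{y}^a\norm{y'}^a}\le C(r^{a}+r^{1-a}).
\]
So as $\varepsilon\to0$, the $\xi_i$ become orthogonal to one another and to each
$\phi(z)-\phi(0)$. Thus $\bm S\to\bm I_{2m}$, and the limit of $\theta_m$ tends to
$(m+k)/(m-k+1)$. We may therefore fix $\varepsilon$ and $M$ such that
\begin{equation}\label{eq:choice}
\Proba(Z\subseteq\X_{m+1})\ge\frac12,\qquad\theta_m\ge\frac{m}{m-k+1}.
\end{equation}

\emph{The constant term.} Lemma~\ref{lem:exchange} with $f=1$, together with
$v(y\mid X)\le\dist(y,X)^\beta$, gives
$\E\cost(\X_m)\ge(m+1)\theta_m\ge\frac12\OPT_k$. This settles the case $k=1$.

\emph{The second term.} Let $k\ge2$ and $z\in Z\setminus\{z_1\}$. Let $\mathcal A_z$ be
the event $\X_m\cap Z=Z\setminus\{z\}$. On this event
$v(z\mid\X_m)\le v(z\mid Z\setminus\{z\})$. Apply Lemma~\ref{lem:exchange} to the
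indicator that $y=z$ and $X\supseteq Z\setminus\{z\}$. It gives
\[
M\,v(z\mid Z\setminus\{z\})\,\Proba(\mathcal A_z)\ge\theta_m\,\Proba(Z\subseteq\X_{m+1}).
\]
Every other point of $\Omega$ is at distance at least $1/2$ from $z$. On $\mathcal A_z$,
the point $z$ thus contributes at least $2^{-\beta}M$ to the cost. By the choice of
$z_1$, omitting it loses at most half of the sum in Lemma~\ref{lem:hard}. With
\eqref{eq:choice} we obtain
\[
\E\cost(\X_m)\ge\frac{2^{-\beta}m}{2(m-k+1)}\sum_{z\ne z_1}\frac1{v(z\mid Z\setminus\{z\})}
\ge C^{-1}\Lambda^a\,\frac{k}{m-k+1}\,\OPT_k.\qedhere
\]
\end{proof}

\end{document}
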